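\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,algorithmic,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Breakpoint of Norm-based Screening\\ With Multiple Local Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Norm-based screening (NBS) protects distributed learning by discarding the longest updates and averaging the rest. In their work on distributionally robust learning, Zhou, Xu, Wang, and Tian identified its breakpoint: it tolerates a byzantine fraction below $\frac13$. In this paper, we ask whether this number survives when every worker takes $K$ gradient steps per round, as in federated averaging. We show that it fails for every $K\ge2$, even if all honest workers have the same loss, and we determine what replaces it for large $K$. For nonconvex losses and the standard step size, the breakpoint is $\sqrt{3/(4K)}+O(1/K)$. For convex and strongly convex losses, it never falls below $\frac{25}{89}\approx0.281$, and it tends to exactly this value as $K$ grows. Below these thresholds we prove convergence bounds that allow non-iid data and inexact inner maximization, with a step size that does not shrink with $K$. The results extend to norm clipping, whose breakpoint on convex losses drops from $\frac12$ to $\frac{25}{64}$.
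\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} learning systems have to cope with expensive communication and with unreliable participants. The usual answer to the first problem is to let each worker take several gradient steps before it reports to the server \cite{FedAvg}. The usual answer to the second is to treat faulty workers as byzantine, meaning that they may report anything, and to aggregate the reports by a robust rule.

Among robust rules, those that inspect only the norms of the reports are especially attractive. They cost little more than averaging, and norm constraints can be enforced even when individual reports are hidden from the server \cite{RoFL}. The simplest such rule is norm-based screening (NBS). Zhou, Xu, Wang, and Tian \cite{Zhou} combined it with the Wasserstein robust surrogate of \cite{Sinha}, with one gradient step per round. They argued that the breakpoint of NBS, i.e., the byzantine fraction at which convergence is lost, is $\frac13$ rather than $\frac12$. The reason is geometric: below $\frac13$, the screened output makes an acute angle with the honest gradient, so it is a descent direction.

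NBS applies equally well to the model change accumulated over $K$ local steps. It is therefore natural to ask what its breakpoint is in that case. The question meets two hurdles. The first is that the accumulated change is in general not the gradient of any function \cite{Charles}, so an acute angle no longer guarantees progress. Existing analyses avoid this by dividing the step size by $K$ \cite{GDV,FedRo}, which makes a round behave like a single gradient step. The second is that a sharp attack must control many long gradient trajectories of one and the same loss.

\textbf{Our work.}
We keep the step size of the single-step algorithm and find the breakpoint for large $K$. For the first hurdle, we describe the set of possible outputs of NBS (see Section \ref{s-nbs}), and in the convex case we measure progress against a moving average of past local models. For the second, we build the loss from nested convex sets so that it realizes the equality case of this analysis (see Section \ref{s-break}). The attacks work with identical honest losses and exact gradients, so the lower breakpoint is not caused by heterogeneity or noise.

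The contributions of this paper are the following.
\begin{enumerate}
\item For nonconvex losses, we show that the breakpoint is $\sqrt{3/(4K)}+O(1/K)$. Every fixed positive byzantine fraction is thus fatal in the worst case once $K$ is large.
\item For convex and strongly convex losses, we show that the breakpoint is at least $\frac{25}{89}$ for every $K$, is less than $\frac13$ for every $K\ge2$, and tends to $\frac{25}{89}$.
\item Below $\frac{25}{89}$, we obtain an error floor independent of $K$. For condition number $\kappa$, the error decays by a constant factor every $O(1+\kappa/K)$ rounds.
\end{enumerate}

\textbf{Notations.}
All norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. Symbols introduced inside an appendix are local to it unless they are explicitly recalled.

\section{Related Work}
\subsection{Norm-based Defenses and Inexact Gradients}
Screening by norm appears under several names in \cite{GV,Ghosh}, and \cite{GV} also considers capping the norms. The analysis in \cite{Zhou} gives convergence for a byzantine fraction $\alpha<\frac13$, and a linear rate for $\alpha<1/(1+2\kappa)$. With one step per round, robust aggregation can be viewed as gradient descent with relative and additive errors \cite{Gaucher}, and every relative error below one is tolerable \cite{VG}. This view already explains the case $K=1$, including a linear rate without any restriction on $\kappa$. It does not cover $K\ge2$, where the error is proportional to the whole displacement of a round.

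\subsection{Local Steps Under Byzantine Attacks}
The closest work is that of Gupta, Doan, and Vaidya \cite{GDV}, whose comparative elimination filter is NBS applied to local model changes. For strongly convex losses that satisfy a redundancy condition, they prove linear convergence if $\frac{\alpha}{1-\alpha}\le\frac1{3\kappa}$. Their step size is at most $\frac{1}{16K\kappa L}$, and their bound needs of order $\kappa^2$ rounds per constant factor of progress. Their data model differs from ours, but both include identical honest losses. In that case we replace $\frac1{3\kappa}$ by the optimal constant $\frac{25}{64}$, and $\kappa^2$ by $1+\kappa/K$.

Local steps with other robust rules are studied in \cite{Data,FedRo}. The general analysis of \cite{FedRo} uses step sizes at most $\frac1{16KL}$. It also requires the rule to be exact when all honest inputs agree, which NBS is not. To our knowledge, no earlier work determines how the breakpoint of NBS depends on $K$.

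\subsection{Worst-case Analysis}
Our Lyapunov argument follows the approach of performance estimation \cite{DT} and integral quadratic constraints \cite{LRP}. The use of cycles to disprove convergence is developed in \cite{Goujaud}. For nonconvex losses we use the interpolation theorem of Wells \cite{Wells,ALM}; the constant $\frac34$ in the descent per step is known from \cite{AKZ}. The relation between a single descent curve, nested convex sets, and convex gradient flows is studied in \cite{DDL,DL}. We use nested sets to prescribe the endpoints of many trajectories at once.

\section{Norm-based Screening (NBS)}\label{s-nbs}
Algorithm 1 recalls the rule. Of its $m$ inputs, $\alpha m$ are byzantine and $\beta m$ are discarded. We always assume $\alpha\le\beta<1-\alpha$, and we write
\begin{equation*}
b=\frac{\alpha}{1-\beta}
\end{equation*}
for the largest share of the retained inputs that can be byzantine.

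\begin{algorithm}[h]
\caption{Norm-based Screening}
\begin{algorithmic}[1]
\REQUIRE vectors $g_1,\ldots,g_m$ and a fraction $\beta$
\STATE let $\mathcal U$ index the $(1-\beta)m$ shortest vectors, with ties broken arbitrarily
\RETURN $\mathbf{Norm\_Screen}_\beta(g_1,\ldots,g_m)=\frac1{|\mathcal U|}\sum_{i\in\mathcal U}g_i$
\end{algorithmic}
\end{algorithm}

The possible outputs form a ball, as stated in Theorem \ref{t-nbs} and proved in Appendix \ref{a-nbs}.

\begin{theorem}\label{t-nbs}
If all honest inputs lie within distance $\zeta$ of a vector $S$, then the output $G$ of Algorithm 1 satisfies
\begin{equation}\label{ball}
\|G-(1-b)S\|\le b\|S\|+\zeta .
\end{equation}
Conversely, if all honest inputs equal $S$, then the byzantine workers can force any output $G$ with $\|G-(1-b)S\|<b\|S\|$.
\end{theorem}

Inequality (\ref{ball}) refines the bound $\|G-S\|\le2b\|S\|+\zeta$ of \cite[Theorem 1]{Zhou}, and its proof uses the same idea. Moving the center halves the term in $\|S\|$, which is needed for sharp constants.

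\section{Problem Statement}
\textbf{Basic setting.}
We use the model of \cite{Zhou}. A server communicates with $m$ workers. The samples $x_1,\ldots,x_N$ are split into equal parts, and $\mathcal D_i$ indexes the part held by worker $i$.

\textbf{Learning goal.}
Given a loss $f$, a transport cost $c$, and a penalty $\lambda$, the objective is the distributionally robust surrogate
\begin{equation*}
F(\theta)=\frac1N\sum_{j=1}^N\phi_\lambda(\theta;x_j),\qquad
\phi_\lambda(\theta;x)=\sup_z\{f(\theta;z)-\lambda c(z,x)\}.
\end{equation*}
We assume that $F$ has a minimizer $\theta^*$, and we put $\bar F=F-F(\theta^*)$.

\textbf{Byzantine attack.}
An unknown set of $\alpha m$ workers may collude. They know the data and the honest messages, and they send arbitrary vectors.

\section{The Algorithm}
Algorithm 2 is federated averaging on the surrogate $F$, with NBS in place of the mean. For $K=1$ it is the algorithm of \cite{Zhou}.

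\textbf{Gradient computation.}
At a model $\theta$, honest worker $i$ finds, for each $j\in\mathcal D_i$, a point $z_j^\varepsilon(\theta)$ within distance $\varepsilon$ of the maximizer $z_j^*(\theta)$ in $\phi_\lambda(\theta;x_j)$. Its local gradient is
$g_i(\theta)=\frac1{|\mathcal D_i|}\sum_{j\in\mathcal D_i}\nabla_\theta f(\theta;z_j^\varepsilon(\theta))$.

\textbf{Local steps and aggregation.}
Each honest worker takes $K$ steps along its local gradient and reports the total change. The server screens the reports and applies the result.

\begin{algorithm}[h]
\caption{Screened Distributed Gradient Descent With $K$ Local Steps}
\begin{algorithmic}[1]
\REQUIRE $\beta$, $K$, step size $\eta$, initial model $\theta_0$, number of rounds $T$
\FOR{$t=0,1,\ldots,T-1$}
\STATE \textbf{Server}: broadcast $\theta_t$
\STATE \textbf{Honest worker $i$}: set $y\leftarrow\theta_t$, repeat $y\leftarrow y-\eta g_i(y)$ $K$ times, and send $u_{t,i}=\theta_t-y$
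\STATE \textbf{Byzantine worker $i$}: send an arbitrary $u_{t,i}$
\STATE \textbf{Server}: set $\theta_{t+1}=\theta_t-\mathbf{Norm\_Screen}_\beta(u_{t,1},\ldots,u_{t,m})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Preliminaries}
The following conditions are taken from \cite{Sinha,Zhou}.

\textit{Assumption 1:} The map $\nabla_\theta f$ is $L_{\theta\theta}$-Lipschitz in $\theta$ and $L_{\theta z}$-Lipschitz in $z$. The map $\nabla_zf$ is $L_{z\theta}$-Lipschitz in $\theta$ and $L_{zz}$-Lipschitz in $z$.

\textit{Assumption 2:} Each function $c(\cdot,x)$ is smooth and $1$-strongly convex, and $\lambda>L_{zz}$.

By \cite[Lemma 1]{Sinha}, these assumptions give $\nabla_\theta\phi_\lambda(\theta;x_j)=\nabla_\theta f(\theta;z_j^*(\theta))$, and $F$ is $L_F$-smooth with $L_F=L_{\theta\theta}+L_{\theta z}L_{z\theta}/(\lambda-L_{zz})$.

\textit{Assumption 3:} For all $\theta$ and $j$, we have $\|\nabla_\theta\phi_\lambda(\theta;x_j)-\nabla F(\theta)\|\le\sigma$.

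From now on we set
\begin{equation*}
\eta=1/L_F,\qquad \tau=K\eta,\qquad \Delta=L_{\theta z}\varepsilon+\sigma .
\end{equation*}
Let $\Gamma(\theta)=\theta-\eta\nabla F(\theta)$ be the exact gradient step, and let $Q=\Gamma^K$. We track three vectors:
\begin{equation*}
q_t=Q(\theta_t),\qquad u_t=\theta_t-q_t,\qquad r_{t+1}=\theta_{t+1}-q_t .
\end{equation*}
Here $q_t$ is the ideal local model, $u_t$ is the ideal report, and $r_{t+1}$ is the amount by which the server misses $q_t$. The next two lemmas are proved in Appendix \ref{a-lem}. The second collects standard properties of gradient descent.

\begin{lemma}\label{l-rec}
Under Assumptions 1--3, Algorithm 2 satisfies
\begin{equation}\label{rec}
\|r_{t+1}-bu_t\|\le b\|u_t\|+\zeta
\end{equation}
with $\zeta=(2^K-1)\eta\Delta$. One may take $\zeta=\tau\Delta$ if $F$ is convex, and $\zeta=\min\{\tau,1/\lambda_F\}\Delta$ if $F$ is $\lambda_F$-strongly convex.
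\end{lemma}

\begin{lemma}\label{l-gd}
If $F$ is convex and $L_F$-smooth, then for all $\theta$ and $y$,
\begin{align}
\|Q(\theta)-Q(y)\|&\le\|\theta-y\|,\label{ne}\\
2\tau[F(Q(\theta))-F(y)]&\le\|\theta-y\|^2-\|Q(\theta)-y\|^2,\label{evi}\\
\tau\|\nabla F(Q(\theta))\|&\le2\|\theta-Q(\theta)\|.\label{grad}
\end{align}
\end{lemma}

\subsection{Main Theorems}
\subsubsection{Nonconvex Losses}
Define
\begin{equation*}
\omega_k=\frac34-2^{-k-1},\qquad \Lambda_K=\sum_{k=0}^{K-1}\frac1{\omega_k}.
\end{equation*}
Then $\Lambda_1=4$ and $\Lambda_K\le\frac43(K+3)$. This estimate and Theorem \ref{t-nc} are proved in Appendix \ref{a-nc}.

\begin{theorem}\label{t-nc}
Let Assumptions 1--3 hold, and suppose that $\mu=1-b\sqrt{\Lambda_K}$ is positive. Then Algorithm 2 satisfies
\begin{equation*}
\frac1{KT}\sum_{t=0}^{T-1}\sum_{k=0}^{K-1}\|\nabla F(\Gamma^k(\theta_t))\|^2
\le\frac{4L_F\bar F(\theta_0)}{\mu KT}+\frac{(2^K-1)^2\Delta^2}{\mu^2K}.
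\end{equation*}
\end{theorem}

\subsubsection{Convex Losses}
If $f$ is convex in $\theta$, then so is $F$. Convexity removes $K$ from both the threshold and the error floor. Theorem \ref{t-c} is proved in Appendix \ref{a-c}, and it needs no bound on the iterates.

\begin{theorem}\label{t-c}
Let Assumptions 1--3 hold, let $F$ be convex, and suppose that $\mu=1-\frac{64}{25}b$ is positive. Then, for every $K$, Algorithm 2 satisfies
\begin{equation*}
\frac1T\sum_{t=0}^{T-1}\|\nabla F(q_t)\|^2
\le\frac4{\tau^2T}\sum_{t=0}^{T-1}\|\theta_t-q_t\|^2
\le\frac{92L_F^2\|\theta_0-\theta^*\|^2}{\mu K^2T}+\frac{104\Delta^2}{\mu^2}.
\end{equation*}
If $\Delta=0$, then also $\nabla F(\theta_t)\to0$ and $F(\theta_t)\to F(\theta^*)$.
\end{theorem}

\subsubsection{Strongly Convex Losses}
The same threshold gives a linear rate under strong convexity. The proof is in Appendix \ref{a-sc}.

\begin{theorem}\label{t-sc}
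In the setting of Theorem \ref{t-c}, let $F$ be $\lambda_F$-strongly convex. Put $\chi=1+\frac{2L_F}{K\lambda_F}$ and $H=\lceil400\chi/\mu\rceil$. Then, for an absolute constant $C$,
\begin{equation*}
\|\theta_T-\theta^*\|^2\le C\left(\chi\,2^{-T/H}\|\theta_0-\theta^*\|^2+\frac{\Delta^2}{\mu^2\lambda_F^2}\right).
\end{equation*}
\end{theorem}

\noindent\textbf{Observations.}
For $\beta=\alpha$, the condition in Theorems \ref{t-c} and \ref{t-sc} reads $\alpha<\frac{25}{89}$. In this range, local steps shorten the time scale $H$ by a factor of order $\min\{K,L_F/\lambda_F\}$ at no cost in the bound on the final error. All three theorems also apply to smaller step sizes, since $L_F$ may be replaced by $1/\eta$.

\subsection{The Breakpoint of NBS}\label{s-break}
A positive $\Delta$ causes an error floor even when $K=1$. To separate breakdown from this floor, we take $\Delta=0$ and the most favorable screening level $\beta=\alpha$. The \emph{breakpoint} of a class of losses is the infimum of the fractions $\alpha$ for which some loss in the class, some initial model, and some attack give $\nabla F(\theta_t)\not\to0$. The dimension and the number of workers are unrestricted. We denote the breakpoints of the smooth, smooth convex, and smooth strongly convex classes by
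$\alpha_K^{\rm nc}\le\alpha_K^{\rm c}\le\alpha_K^{\rm sc}$.

Every $L_F$-smooth $F$ with a minimizer occurs in our model with $\Delta=0$: take $f(\theta;z)=F(\theta)$ and $c(z,x)=\frac12\|z-x\|^2$. We call a periodic sequence $(\theta_t)$ an \emph{attack cycle} if
\begin{equation}\label{cyc}
\|r_{t+1}\|^2<2b\ip{r_{t+1}}{u_t}\quad\text{for all }t.
\end{equation}
This inequality says that $\|r_{t+1}-bu_t\|<b\|u_t\|$. By Theorem \ref{t-nbs}, the byzantine workers can therefore make Algorithm 2 follow the cycle forever. The inequality also forces $u_t\ne0$, so no point of the cycle is stationary. An attack cycle remains one when $b$ increases.

Theorem \ref{t-ncl} matches Theorem \ref{t-nc} for large $K$. In its proof, given in Appendix \ref{a-ncl}, the byzantine workers only rescale the honest report.

\begin{theorem}\label{t-ncl}
Let $K\ge100$ and $s=2+\sqrt{3K+1}$. If $b\ge\frac{s}{2(K-2s-3)}$, then some $L_F$-smooth function on $\R^2$ that attains its minimum has an attack cycle.
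\end{theorem}

For convex losses, we first choose the points $\theta_t$ and $q_t$, and then look for a loss. If all $q_t$ have the same loss value, then (\ref{ne}) and (\ref{evi}) impose two distance conditions on these points. Lemma \ref{l-real}, proved in Appendix \ref{a-real}, shows that it is enough to check these two.

\begin{lemma}\label{l-real}
Let $\theta_1,\ldots,\theta_n,q_1,\ldots,q_n\in\R^d$ satisfy
\begin{equation}\label{two}
\|q_i-q_j\|\le\|\theta_i-\theta_j\|,\qquad \|q_i-q_j\|\le\|\theta_i-q_j\|\qquad\text{for all }i,j.
\end{equation}
For every $\delta_0>0$ there are a linear isometry $J:\R^d\to\R^{d'}$, a convex $\frac{L_F}2$-smooth function $F$ on $\R^{d'}$ that attains its minimum, and an integer $K_0$, such that
$\|\Gamma^K(J\theta_i)-Jq_i\|\le\delta_0$ for all $i$ and all $K\ge K_0$.
\end{lemma}

The equality case in the proof of Theorem \ref{t-c} leads to points that satisfy (\ref{two}) and have $\|r_{t+1}\|^2\approx\frac54$ and $\ip{r_{t+1}}{u_t}\approx\frac85$. For these values, (\ref{cyc}) becomes $b>\frac{25}{64}$. This gives the first part of Theorem \ref{t-cl}, whose proof is in Appendix \ref{a-cl}.

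\begin{theorem}\label{t-cl}
(i) If $b>\frac{25}{64}$, then for every sufficiently large $K$ some strongly convex $L_F$-smooth function has an attack cycle.

(ii) For every $K\ge2$, some strongly convex $L_F$-smooth function on $\R^3$ has an attack cycle for some $b<\frac12$.
\end{theorem}

When $\beta=\alpha$ we have $\alpha=b/(1+b)$. For $b>\frac12$, Theorem \ref{t-nbs} lets the attackers force the output $G=0$ and stall the algorithm. Together with Theorems \ref{t-nc}, \ref{t-c}, \ref{t-ncl}, and \ref{t-cl}, these facts answer our question.

\begin{corollary}
The three breakpoints equal $\frac13$ for $K=1$ and are less than $\frac13$ for every $K\ge2$. Moreover,
\begin{equation*}
\alpha_K^{\rm nc}=\sqrt{\frac3{4K}}+O\Big(\frac1K\Big),\qquad
\inf_K\alpha_K^{\rm c}=\lim_{K\to\infty}\alpha_K^{\rm c}=\lim_{K\to\infty}\alpha_K^{\rm sc}=\frac{25}{89}.
\end{equation*}
\end{corollary}

For example, with $K=1000$ the nonconvex breakpoint lies between $2.6\%$ and $3.2\%$, while the convex one exceeds $28\%$.

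\subsection{Discussion}
\textbf{Clipping instead of screening.}
Let $\ell$ be the $(1-\beta)m$-th smallest input norm. Norm clipping projects every input onto the ball of radius $\ell$ about the origin and averages all $m$ results. In the setting of Theorem \ref{t-nbs}, $\ell$ lies between the smallest and the largest honest norm, so it is within $\zeta$ of $\|S\|$. Each clipped honest input is then within $2\zeta$ of $S$, and hence
$\|G-(1-\alpha)S\|\le\alpha\|S\|+2\zeta$.
The converse in Theorem \ref{t-nbs} holds with $b=\alpha$, by the same proof. Thus Theorems \ref{t-nc}--\ref{t-cl} hold for clipping with $b=\alpha$ and with $2\Delta$ in place of $\Delta$. Table I summarizes the outcome.

No rule that returns the plain mean on inputs of equal norm can do better than clipping. Indeed, in dimension at least two, two or more byzantine vectors of norm exactly $\|S\|$ can have any mean of norm at most $\|S\|$. Rules that use directions, such as the geometric median, are not subject to our attacks.

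\begin{table}[h]
\centering
\caption{Breakpoints With $K$ Local Steps.}
\renewcommand\arraystretch{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
 & $K=1$ & (strongly) convex, $K\to\infty$ & nonconvex, $K\to\infty$\\ \hline
NBS & $1/3$ & $25/89$ & $\sim\sqrt{3/(4K)}$\\ \hline
Norm clipping & $1/2$ & $25/64$ & $\sim\sqrt{3/(4K)}$\\ \hline
\end{tabular}
\end{table}

\textbf{The effect of a server step size.}
Suppose that the server multiplies the screened output by a fixed $\gamma>0$. No choice of $\gamma$ restores $\frac13$ on convex losses for large $K$. For $\gamma\ge2$, the algorithm fails on $F=\frac{L_F}2\|\theta\|^2$ without any attack.

For $\gamma<2$, let $\alpha>\frac{3-\sqrt3}4\approx0.317$, so that $b>\frac{\sqrt3}2(1-b)$. In the complex plane, pair each $\theta=\sqrt3e^{i\vartheta}$ with $q=e^{i(\vartheta+\pi/6)}$. Then $u=\theta-q$ has $\|u\|=1$ and $\ip{\theta}{u}=\frac32$. These pairs satisfy (\ref{two}), because $\theta\mapsto q$ is a contraction and $\|\theta-y\|^2-\|q-y\|^2=2-2\ip uy\ge0$ for unit vectors $y$.

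The attainable next models include the open disc with center $\theta-\gamma(1-b)u$ and radius $\gamma b$. The norm of this center is less than $\sqrt3$ and at least $\sqrt3-\frac{\sqrt3}2\gamma(1-b)>\sqrt3-\gamma b$. So the disc contains an open arc of the circle $\|\theta\|=\sqrt3$. A rotation by a suitable rational multiple of $2\pi$ gives a finite cycle, and Lemma \ref{l-real} supplies the loss.

\textbf{Proximal local updates.}
One can recover $\frac13$ by changing the local solver. Let $F$ be convex and $\Delta=0$, and let the workers compute the minimizer of $F(y)+\frac1{2\tau}\|y-\theta_t\|^2$, as in \cite{FedProx}. This is one gradient step of size $\tau$ on the Moreau envelope of $F$, which is $\frac1\tau$-smooth and has the same minimizers. Theorem \ref{t-nc} with $K=1$ then applies to the envelope for every $\alpha=\beta<\frac13$ and every $\tau$.

\textbf{The scope of the results.}
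The attack in Theorem \ref{t-cl}(i) uses very large values of $K$, the dimension, and the condition number. We do not determine the breakpoints exactly for a fixed $K\ge2$. The error floor in Theorem \ref{t-nc} grows exponentially with $K$, and we make no claim that it is tight.

\section{Conclusion}
The breakpoint $\frac13$ of NBS relies on the reports being gradients, and it is lost as soon as the workers take two local steps. With many local steps, the tolerable byzantine fraction decays like $\sqrt{3/(4K)}$ for nonconvex losses and tends to $\frac{25}{89}$ for convex ones. Below the latter value, NBS retains the communication savings of local training on convex distributionally robust objectives.

\appendices

\section{Proof of Theorem \ref{t-nbs}}\label{a-nbs}
At least $(1-\alpha)m\ge(1-\beta)m$ inputs have norm at most $\|S\|+\zeta$, so every retained input does. Let $b'\le b$ be the byzantine share of $\mathcal U$. Then
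\begin{equation*}
G-(1-b)S=\frac1{|\mathcal U|}\sum_{i\in\mathcal U\text{ honest}}(g_i-S)+\frac1{|\mathcal U|}\sum_{i\in\mathcal U\text{ byzantine}}g_i+(b-b')S .
\end{equation*}
Its norm is at most $(1-b')\zeta+b'(\|S\|+\zeta)+(b-b')\|S\|=b\|S\|+\zeta$.

For the converse, let all byzantine workers send the same vector $e$ with $\|e\|<\|S\|$. They are all retained, and $G=(1-b)S+be$.

\section{Proofs of Lemmas \ref{l-rec} and \ref{l-gd}}\label{a-lem}
Assumptions 1--3 give $\|g_i(\theta)-\nabla F(\theta)\|\le\Delta$ for every honest $i$ and every $\theta$. The map $\Gamma$ is $\ell$-Lipschitz, where $\ell=2$ in general, $\ell=1$ for convex $F$, and $\ell=1-\eta\lambda_F$ for strongly convex $F$. By induction on the local steps,
$\|u_{t,i}-u_t\|\le\eta\Delta\sum_{k=0}^{K-1}\ell^k\le\zeta$.
If $G$ is the screened output, then $r_{t+1}-bu_t=(1-b)u_t-G$. So Theorem \ref{t-nbs} with $S=u_t$ proves Lemma \ref{l-rec}.

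Inequality (\ref{ne}) follows from $\ell=1$. Put $\theta^k=\Gamma^k(\theta)$ and $g^k=\nabla F(\theta^k)$. Smoothness gives $F(\theta^{k+1})\le F(\theta^k)-\frac\eta2\|g^k\|^2$, and convexity gives $F(\theta^k)\le F(y)+\ip{g^k}{\theta^k-y}$. Hence
\begin{equation}\label{one}
2\eta[F(\theta^{k+1})-F(y)]\le\|\theta^k-y\|^2-\|\theta^{k+1}-y\|^2 .
\end{equation}
Since $F(\theta^k)$ is nonincreasing, summing (\ref{one}) proves (\ref{evi}).

The norms $\|g^k\|=\|\theta^{k+1}-\theta^k\|/\eta$ are also nonincreasing. Therefore
$F(\theta^{k+1})-F(\theta^K)\ge\frac\eta2(K-k-1)\|g^K\|^2$.
Summing (\ref{one}) over $k\le K-2$ with $y=\theta^K$ gives
\begin{equation*}
\|\theta-\theta^K\|^2\ge\Big(\frac{K(K-1)}2+1\Big)\eta^2\|g^K\|^2\ge\frac{\tau^2}4\|g^K\|^2,
\end{equation*}
which is (\ref{grad}).

\section{Proof of Theorem \ref{t-nc}}\label{a-nc}
We have $\frac1{\omega_k}-\frac43=\frac8{3(3\cdot2^k-2)}$, and $3\cdot2^k-2\ge2^{k+1}$ for $k\ge1$. Thus $\Lambda_K-\frac43K\le\frac83(1+\frac12)=4$.

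After dividing $F$ by $L_F$, we may assume $L_F=\eta=1$. Any two triples $(\theta^i,g^i,F^i)$ and $(\theta^j,g^j,F^j)$, each consisting of a point, the gradient, and the value of a $1$-smooth function, satisfy
\begin{equation}\label{wells}
\Big(F^j+\frac12\|g^j\|^2\Big)-\Big(F^i-\frac12\|g^i\|^2\Big)\le\frac14\big\|(\theta^j+g^j)-(\theta^i-g^i)\big\|^2 .
\end{equation}
This is a rearrangement of the condition of Wells; see \cite[Proposition 3.2]{ALM}.

Write $\theta_t^k=\Gamma^k(\theta_t)$ and $g_t^k=\nabla F(\theta_t^k)$, and define
\begin{equation*}
S_t=\sum_{k=0}^{K-1}\omega_k\|g_t^k\|^2,\qquad
\psi_t=F(\theta_t^{K-1})-\frac12\|g_t^{K-1}\|^2\ge F(\theta^*).
\end{equation*}
For consecutive local iterates, (\ref{wells}) says that $F-\frac12\|\nabla F\|^2$ drops by at least $\frac34\|g_t^{k+1}\|^2$ from $\theta_t^k$ to $\theta_t^{k+1}$. Hence
\begin{equation}\label{c1}
F(\theta_t^k)\ge\psi_t+\frac12\|g_t^k\|^2+\frac34\sum_{j=k+1}^{K-1}\|g_t^j\|^2 .
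\end{equation}

Next put $y^k=\theta_{t+1}^k-q_t$, so that $y^0=r_{t+1}$ and $y^{k+1}=y^k-g_{t+1}^k$. Apply (\ref{wells}) to $\theta_t^{K-1}$ and $\theta_{t+1}^k$. By the parallelogram law,
\begin{equation*}
F(\theta_{t+1}^k)-\psi_t\le\frac14\|y^k+g_{t+1}^k\|^2-\frac12\|g_{t+1}^k\|^2=\frac12\|y^k\|^2-\frac14\|y^{k+1}\|^2 .
\end{equation*}
Multiply by $2^{-k-1}$ and sum over $0\le k<K$. The right side telescopes. On the left we insert (\ref{c1}) for round $t+1$, and $\|g_{t+1}^j\|^2$ receives the coefficient $2^{-j-2}+\frac34(1-2^{-j})=\omega_j$. This gives
\begin{equation}\label{c2}
(1-2^{-K})(\psi_{t+1}-\psi_t)+S_{t+1}\le\frac14\|r_{t+1}\|^2 .
\end{equation}

Since $u_t=\sum_kg_t^k$, the Cauchy--Schwarz inequality gives $\|u_t\|^2\le\Lambda_KS_t$. By (\ref{rec}), $\|r_{t+1}\|\le2b\|u_t\|+\zeta$, and therefore
\begin{equation}\label{c3}
\frac14\|r_{t+1}\|^2\le\Big((1-\mu)\sqrt{S_t}+\frac\zeta2\Big)^2\le(1-\mu)S_t+\frac{\zeta^2}{4\mu}.
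\end{equation}
Comparing coefficients in (\ref{c1}) with $t=k=0$ shows that $(1-2^{-K})(\psi_0-F(\theta_0))+S_0\le0$. Adding (\ref{c2}) for $t\le T-2$ and using (\ref{c3}), we obtain
\begin{equation*}
\mu\sum_{t=0}^{T-1}S_t\le\bar F(\theta_0)+\frac{T\zeta^2}{4\mu}.
\end{equation*}
The theorem follows from $\omega_k\ge\frac14$, after restoring $L_F$ and substituting $\zeta$ from Lemma \ref{l-rec}.

\section{Proof of Theorem \ref{t-c}}\label{a-c}
\textbf{The Lyapunov function.}
Fix a starting round $s\ge0$. For $t\ge s$, define
\begin{equation*}
p_s=q_s,\qquad p_{t+1}=\tfrac12(p_t+q_t),\qquad v_t=\theta_t-p_t,\qquad w_t=q_t-p_t,
\end{equation*}
and
\begin{equation*}
E_t=30\|v_t\|^2+18\|w_t\|^2+26\tau\bar F(q_t)+36\tau\bar F(p_t).
\end{equation*}
Write $v,w,v',w'$ for $v_t,w_t,v_{t+1},w_{t+1}$. Then $u_t=v-w$ and
\begin{equation*}
r_{t+1}=v'-\tfrac12w,\qquad \theta_{t+1}-\theta_t=v'-v+\tfrac12w,\qquad q_{t+1}-q_t=w'-\tfrac12w .
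\end{equation*}
Let $y=\frac1{13}(4q_t+9p_t)=p_{t+1}-\frac5{26}w$, and consider
\begin{align*}
A_1&=5\big(\|\theta_{t+1}-\theta_t\|^2-\|q_{t+1}-q_t\|^2\big)\\
&=5\|v'\|^2+5\|v\|^2-5\|w'\|^2-10\ip{v'}v+5\ip{v'}w-5\ip vw+5\ip{w'}w,\\
A_2&=13\big(\|\theta_{t+1}-y\|^2-\|q_{t+1}-y\|^2\big)\\
&=13\|v'\|^2-13\|w'\|^2+5\ip{v'}w-5\ip{w'}w,\\
A_3&=50\ip{r_{t+1}}{u_t}-64\|r_{t+1}\|^2\\
&=-64\|v'\|^2+9\|w\|^2+50\ip{v'}v+14\ip{v'}w-25\ip vw .
\end{align*}
Adding the three expansions gives the key identity
\begin{equation}\label{key}
A_1+A_2+A_3=30\big(\|v\|^2-\|v'\|^2\big)+18\big(\|w\|^2-\|w'\|^2\big)-\|4v'-5v-3w\|^2 .
\end{equation}
By (\ref{ne}), $A_1\ge0$. By (\ref{evi}) and two uses of convexity,
\begin{align*}
A_2&\ge26\tau[F(q_{t+1})-F(y)]\\
&\ge\tau[26F(q_{t+1})-8F(q_t)-18F(p_t)]\\
&\ge26\tau[F(q_{t+1})-F(q_t)]+36\tau[F(p_{t+1})-F(p_t)].
\end{align*}
Substituting these bounds into (\ref{key}) yields
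\begin{equation}\label{d1}
E_{t+1}\le E_t-A_3 .
\end{equation}

\textbf{The decrease per round.}
Let $\bar b=\frac{25}{64(1+\mu)}\ge b$. By the triangle inequality, (\ref{rec}) also holds with $\bar b$ in place of $b$. Squaring it gives
\begin{equation*}
\|r_{t+1}\|^2-2\bar b\ip{r_{t+1}}{u_t}\le2\bar b\zeta\|u_t\|+\zeta^2 .
\end{equation*}
Multiplying by $64(1+\mu)\le128$, we find
\begin{equation}\label{d2}
A_3\ge64\mu\|r_{t+1}\|^2-50\zeta\|u_t\|-128\zeta^2\ge64\mu\|r_{t+1}\|^2-8\mu\|u_t\|^2-\frac{207\zeta^2}\mu .
\end{equation}
We have $u_{t+1}=r_{t+1}-(q_{t+1}-q_t)$. Applying (\ref{evi}) at $\theta_{t+1}$ with comparison point $q_t$ therefore gives
\begin{equation}\label{d3}
\|u_{t+1}\|^2\le2\|r_{t+1}\|^2+2\|q_{t+1}-q_t\|^2\le4\|r_{t+1}\|^2+4\tau[F(q_t)-F(q_{t+1})].
\end{equation}
Put $V_t=E_t+16\mu\|u_t\|^2+64\mu\tau\bar F(q_t)$. Combining (\ref{d1})--(\ref{d3}) gives
\begin{equation}\label{d4}
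V_{t+1}\le V_t-8\mu\|u_t\|^2+\frac{207\zeta^2}\mu,\qquad V_s\le46\|u_s\|^2+126\tau\bar F(q_s).
\end{equation}

Take $s=0$, and let $R=\|\theta_0-\theta^*\|$ and $R'=\|q_0-\theta^*\|$. By (\ref{evi}), $0\le2\tau\bar F(q_0)\le R^2-R'^2$. Also $\|u_0\|^2\le2R^2+2R'^2$. Hence $V_0\le155R^2+29R'^2\le184R^2$. Summing (\ref{d4}) gives
\begin{equation*}
\frac1T\sum_{t=0}^{T-1}\|u_t\|^2\le\frac{23R^2}{\mu T}+\frac{26\zeta^2}{\mu^2}.
\end{equation*}
With $\zeta=\tau\Delta$ and (\ref{grad}), this is the stated bound.

\textbf{The last iterate.}
Let $P_t=\|u_t\|^2+\tau\bar F(q_t)$. Since $30\|v\|^2+18\|w\|^2\ge\frac{45}4\|v-w\|^2$, we have $V_t\ge11P_t$. The starting round $s$ was arbitrary, so (\ref{d4}) gives
\begin{equation}\label{restart}
11P_t+8\mu\sum_{j=s}^{t-1}\|u_j\|^2\le126P_s+\frac{207(t-s)\zeta^2}\mu\qquad\text{for all }s\le t .
\end{equation}

Now let $\zeta=0$. Then $\sum_t\|u_t\|^2<\infty$, and in particular $\liminf_t\sqrt t\,\|u_t\|=0$. By (\ref{ne}) and (\ref{rec}),
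$\|q_{t+1}-\theta^*\|\le\|\theta_{t+1}-\theta^*\|\le\|q_t-\theta^*\|+\|u_t\|$.
The Cauchy--Schwarz inequality then gives $\|q_t-\theta^*\|=O(\sqrt t)$. By convexity and (\ref{grad}), $\tau\bar F(q_t)\le2\|u_t\|\|q_t-\theta^*\|$. Thus $\liminf_tP_t=0$, and (\ref{restart}) implies $P_t\to0$. Finally, $u_t\to0$, (\ref{grad}), and smoothness give $\nabla F(\theta_t)\to0$ and $\bar F(\theta_t)\to0$.

\section{Proof of Theorem \ref{t-sc}}\label{a-sc}
We use $P_t$ and (\ref{restart}) from Appendix \ref{a-c}, now with $\zeta=\min\{\tau,1/\lambda_F\}\Delta$. Strong convexity gives $\bar F\le\|\nabla F\|^2/(2\lambda_F)$, so (\ref{grad}) implies $P_t\le\chi\|u_t\|^2$. By (\ref{restart}), some $j\in\{s,\ldots,s+H-1\}$ therefore satisfies
\begin{equation*}
P_j\le\frac{\chi}{8\mu H}\Big(126P_s+\frac{207H\zeta^2}\mu\Big)\le\frac{P_s}{25}+\frac{26\chi\zeta^2}{\mu^2}.
\end{equation*}
Apply (\ref{restart}) again, from round $j$ to round $s+H$. Since $H\le401\chi/\mu$, we obtain
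$P_{s+H}\le\frac12P_s+C_1\chi\zeta^2/\mu^2$
with an absolute constant $C_1$. We iterate this bound and use (\ref{restart}) for the remaining rounds, of which there are fewer than $H$. As $P_0\le\frac{184}{11}\|\theta_0-\theta^*\|^2$, this gives
\begin{equation*}
P_T\le C_2\Big(2^{-T/H}\|\theta_0-\theta^*\|^2+\frac{\chi\zeta^2}{\mu^2}\Big)
\end{equation*}
with an absolute constant $C_2$. The theorem follows from
$\|\theta_T-\theta^*\|^2\le2\|u_T\|^2+4\bar F(q_T)/\lambda_F\le2\chi P_T$
and $\chi\zeta\le3\Delta/\lambda_F$.

\section{Proof of Theorem \ref{t-ncl}}\label{a-ncl}
Normalize $L_F=\eta=1$. We use the converse of (\ref{wells}), in the form of \cite[Theorem 3.4]{ALM}. If finitely many triples satisfy (\ref{wells}) for all ordered pairs, then they are interpolated by the $1$-smooth function
\begin{equation*}
F=\operatorname{conv}\Big(h+\frac12\|\cdot\|^2\Big)-\frac12\|\cdot\|^2,\qquad
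h(\theta)=\min_i\Big\{F^i+\ip{g^i}{\theta-\theta^i}+\frac12\|\theta-\theta^i\|^2\Big\},
\end{equation*}
where $\operatorname{conv}$ denotes the convex envelope. This $F$ is at least $\min_i(F^i-\frac12\|g^i\|^2)$, because $h$ is. By smoothness, it attains that value at one of the points $\theta^i-g^i$.

\textbf{Two paths.}
Let $M=\lceil s\rceil$, $M'=K-2M-2$, and $\ell=M'+\sqrt2$. For $K\ge100$ we have $M'\ge K-2s-4\ge2s$, and $\ell>K-2s-3$.

The first path starts at $\theta^0=(0,0)$ and takes $K$ unit steps $d^k=\theta^{k+1}-\theta^k$. In order, these are $M$ steps $(0,-1)$, one step $(1,-1)/\sqrt2$, $M'$ steps $(1,0)$, one step $(1,1)/\sqrt2$, and $M$ steps $(0,1)$. It ends at $(\ell,0)$. The second path is its image under $\theta\mapsto(\ell-s,0)-\theta$, which runs from $(\ell-s,0)$ to $(-s,0)$. At the $k$-th point of either path, for $0\le k<K$, prescribe the value $-\frac34k$ and a gradient equal to minus the next step.

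\textbf{Pairs on the same path.}
By symmetry, consider the first path. For $j=i+1$, both sides of (\ref{wells}) equal $\frac14$. For $j\ge i+2$, the left side is negative. For $j\le i$, the condition is $\|D\|^2\ge3n-2$, where $D=d^j+\sum_{k=j}^id^k$ is a sum of $n=i-j+2$ unit vectors. For $n=2$ this is an equality. For $n\ge3$ there are three cases.
\begin{itemize}
\item If the sum includes all horizontal steps, then $\|D\|^2\ge M'^2\ge3K+1\ge3n-2$.
\item If its directions differ by at most $45^\circ$, then $\|D\|^2\ge n^2\cos^2(\pi/8)\ge0.85n^2\ge3n-2$.
\item Otherwise it consists of $a\ge2$ equal axis vectors, one diagonal vector, and $a'\ge1$ equal vectors along the other axis. Then
\begin{equation*}
\|D\|^2-(3n-2)=a(a+\sqrt2-3)+a'(a'+\sqrt2-3)\ge3\sqrt2-4>0 .
\end{equation*}
\end{itemize}

\textbf{Pairs on different paths.}
The paths lie on opposite sides of the horizontal axis. Points at distance less than $M$ from that axis have abscissa in $\{0,\ell\}$ on the first path and in $\{\ell-s,-s\}$ on the second. Since $M\ge s$ and $\ell\ge2s$, the paths are at distance at least $s$. The right side of (\ref{wells}) is thus at least $\frac14(s-2)^2=\frac34(K-1)+1$, which bounds the left side.

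\textbf{The cycle.}
For the interpolating function, $Q$ maps the start of each path to its end. Let $\theta_t$ alternate between $(0,0)$ and $(\ell-s,0)$. Then $r_{t+1}=\frac s\ell u_t$ in every round. Condition (\ref{cyc}) holds because $b>\frac s{2\ell}$.

\section{Proof of Lemma \ref{l-real}}\label{a-real}
Normalize $L_F=\eta=1$ and fix $\delta>0$. We construct sequences $X_i(0),\ldots,X_i(H)$ that start near $J\theta_i$, end near $Jq_i$, and satisfy
\begin{equation}\label{proj}
\ip{X_i(t-1)-X_i(t)}{X_j(t')-X_i(t)}\le0\qquad\text{for all }i,j\text{ and }1\le t\le t'\le H .
\end{equation}
Condition (\ref{proj}) says that each move is a projection onto the convex hull of all current and later points. Step 1 achieves two summed forms of it, Step 2 achieves it up to a small error, and Step 3 removes the error. Step 4 turns the projections into gradient descent.

\textbf{Step 1: summed inequalities.}
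For smooth paths $y_i:[0,1]\to\R^{d_1}\supset\R^d$ from $\theta_i$ to $q_i$, put $I_{ij}=\int_0^1\ip{\dot y_i}{y_i-y_j}$. By (\ref{two}),
\begin{align*}
I_{ij}+I_{ji}&=\tfrac12\big(\|q_i-q_j\|^2-\|\theta_i-\theta_j\|^2\big)\le0,\\
\int_0^1\ip{\dot y_i}{y_i-q_j}&=\tfrac12\big(\|q_i-q_j\|^2-\|\theta_i-q_j\|^2\big)\le0 .
\end{align*}
Begin with straight segments. For each pair $i<j$, append one new coordinate, in which $y_i(\xi)$ equals $A\sin2\pi\xi$, $y_j(\xi)$ equals $1-\cos2\pi\xi$, and all other paths vanish. This keeps the endpoints, adds $\pi A$ to $I_{ij}$, subtracts $\pi A$ from $I_{ji}$, and leaves all other entries of $I$ unchanged. Choose $A$ so that $I_{ij}=I_{ji}$. Afterwards $I_{ij}\le0$ for all $i,j$.

Now pass to Riemann sums. For a large integer $k\ge2$, the points $y_i^a=y_i(a/k)$ satisfy
\begin{equation}\label{sums}
\sum_{a=1}^k\ip{y_i^{a-1}-y_i^a}{y_j^a-y_i^a}\le\delta,\qquad
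\sum_{a=1}^k\ip{y_i^{a-1}-y_i^a}{q_j-y_i^a}\le\delta
\end{equation}
for all $i,j$. Set $y_i^a=\theta_i$ for $a<0$ and $y_i^a=q_i$ for $a>k$. Let $B$ be the largest length of these polygonal paths times the diameter of the set of all $y_i^a$.

\textbf{Step 2: delayed copies at many speeds.}
Choose a positive integer $S\ge3B/\delta$, and put $W=k^{S+1}$ and $H=2W$. Define the orthogonal direct sum
\begin{equation*}
Y_i(t)=\frac1{\sqrt{SW}}\bigoplus_{s=1}^S\bigoplus_{c=0}^{W-1}y_i^{\lfloor(t-c)/k^s\rfloor},\qquad 0\le t\le H .
\end{equation*}
Let $J$ be the isometry that repeats a vector $SW$ times and divides by $\sqrt{SW}$. Then $Y_i(0)=J\theta_i$ and $Y_i(H)=Jq_i$.

The copy $(s,c)$ can move between times $t-1$ and $t$ only if $t-c=ak^s$ for some $1\le a\le k$. Hence, with $l_s=\lfloor(t'-t)/k^s\rfloor$,
\begin{equation*}
\ip{Y_i(t-1)-Y_i(t)}{Y_j(t')-Y_i(t)}=\frac1{SW}\sum_{s=1}^S\ \sum_{\substack{1\le a\le k\\ t-W<ak^s\le t}}\ip{y_i^{a-1}-y_i^a}{y_j^{a+l_s}-y_i^a}.
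\end{equation*}
Call $s$ exceptional if one of the numbers $t$, $t-W$, $t'-t$ lies in $[k^s,k^{s+1})$. These intervals are disjoint, so at most three values of $s$ are exceptional. For each of them the inner sum is at most $B$.

For any other $s$, the inner sum is empty or runs over all $1\le a\le k$, and either $l_s=0$ or $l_s\ge k$. By (\ref{sums}) it is at most $\delta$. Therefore
\begin{equation}\label{almost}
\ip{Y_i(t-1)-Y_i(t)}{Y_j(t')-Y_i(t)}\le\frac{S\delta+3B}{SW}\le\frac{2\delta}W .
\end{equation}

\textbf{Step 3: removing the error.}
Take orthonormal vectors $e_{i,t}$ in new coordinates, and set
\begin{equation*}
Z_i(t)=\sqrt{\frac{2\delta}W}\Big(e_{i,t}+2\sum_{t<a\le H}e_{i,a}\Big),\qquad X_i(t)=Y_i(t)+Z_i(t).
\end{equation*}
Then $\|Z_i(t)\|^2\le\frac{2\delta}W(1+4H)\le18\delta$, and
$Z_i(t-1)-Z_i(t)=\sqrt{2\delta/W}\,(e_{i,t-1}+e_{i,t})$.
For $t'\ge t$ and $(j,t')\ne(i,t)$, it follows that
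\begin{equation*}
\ip{Z_i(t-1)-Z_i(t)}{Z_j(t')-Z_i(t)}=-\frac{2\delta}W .
\end{equation*}
Adding (\ref{almost}) proves (\ref{proj}). The case $(j,t')=(i,t)$ is trivial.

\textbf{Step 4: the loss.}
Let $C_t$ be the convex hull of all $X_j(t')$ with $t'\ge t$. These compact sets decrease with $t$, and by (\ref{proj}) the projection of $X_i(t-1)$ onto $C_t$ is $X_i(t)$. Define
\begin{equation*}
F_t=\sum_{a=1}^t\frac{\nu_a}2\operatorname{dist}(\cdot,C_a)^2,\qquad 0<\nu_a\le2^{-a-1}.
\end{equation*}
Each $F_t$ is convex, $\frac12$-smooth, nonnegative, and zero on $C_t$. Its gradient step $\Gamma_t$ is nonexpansive. We choose the weights inductively so that, for some integers $N_t$,
\begin{equation}\label{ind}
\|\Gamma_t^{N_t}(X_i(0))-X_i(t)\|<\delta\qquad\text{for all }i .
\end{equation}

For $t=0$, take $N_0=0$. Suppose that (\ref{ind}) holds for $t-1$. By continuity, a sufficiently small $\nu_t>0$ gives
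$\|\Gamma_t^{N_{t-1}}(X_i(0))-X_i(t-1)\|<\delta$ for all $i$.
The segment from $X_i(t-1)$ to $X_i(t)$ lies in $C_{t-1}$, where $\nabla F_{t-1}=0$. Each of its points has projection $X_i(t)$ onto $C_t$. Hence
\begin{equation*}
\Gamma_t^l(X_i(t-1))=X_i(t)+(1-\nu_t)^l\big(X_i(t-1)-X_i(t)\big).
\end{equation*}
By nonexpansiveness, (\ref{ind}) holds with $N_t=N_{t-1}+l$ for large $l$.

Take $F=F_H$ and $K_0=N_H$. The points $X_i(H)$ are fixed by $\Gamma_H$, so (\ref{ind}) persists under further steps. Thus, for all $K\ge K_0$,
\begin{equation*}
\|\Gamma^K(J\theta_i)-Jq_i\|\le\delta+2\sqrt{18\delta},
\end{equation*}
which is at most $\delta_0$ for small $\delta$.

\section{Proof of Theorem \ref{t-cl}}\label{a-cl}
Normalize $L_F=\eta=1$.

\textbf{Part (i).}
Let $\rho=\frac45$. Let $e_t$ be the standard basis of $\R^n$, with indices taken modulo $n$. Define the $n$-periodic sequences
\begin{equation*}
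w_t=e_t-\frac1n\sum_{j=0}^{n-1}e_j,\qquad
v_t=-\frac35\sum_{j=0}^\infty\rho^jw_{t+j},\qquad
p_t=\frac12\sum_{j=0}^{t-1}w_j .
\end{equation*}
Put $\theta_t=p_t+v_t$, $q_t=p_t+w_t$, $u_t=\theta_t-q_t$, and $r_{t+1}=\theta_{t+1}-q_t$. We have $4v_{t+1}=5v_t+3w_t$, so the square in (\ref{key}) vanishes.

We first check (\ref{two}) up to a small error. Write $u_t=-\sum_{j\ge0}a_jw_{t+j}$, where $a_0=\frac85$ and $a_j=\frac35\rho^j$ for $j\ge1$. Then
\begin{equation*}
\sum_ja_j=4,\qquad\sum_ja_j^2=\frac{16}5,\qquad\sum_ja_ja_{j+l}=\frac85\rho^l\quad(l\ge1).
\end{equation*}
Since $\ip{w_i}{w_j}=\mathbf 1_{i\equiv j}-\frac1n$, we obtain
\begin{align*}
\ip{u_t}{w_{t+l}}&=-\mathbf 1_{l=0}-\frac35\cdot\frac{\rho^l}{1-\rho^n}+\frac4n&&(0\le l<n),\\
\ip{u_t}{u_{t+l}}&=\frac85\cdot\frac{\rho^l+\rho^{n-l}}{1-\rho^n}-\frac{16}n&&(1\le l<n),\\
\|u_t\|^2&=\frac{16}{5(1-\rho^n)}-\frac{16}n .
\end{align*}
Fix $1\le l<n$. From $q_{t+l}-q_t=w_{t+l}-w_t+\frac12\sum_{j=0}^{l-1}w_{t+j}$ we get
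\begin{equation*}
\ip{u_t}{q_{t+l}-q_t}=h(l),\qquad h(l)=\frac12-\frac9{10}\cdot\frac{1-\rho^l}{1-\rho^n}+\frac{2l}n .
\end{equation*}
The function $h$ is convex on $[0,n]$, with $h(0)=\frac12$ and $h(n)=\frac85$. So $h(l)\le\frac85$, and
\begin{equation}\label{h1}
\|\theta_t-q_{t+l}\|^2-\|q_t-q_{t+l}\|^2=\|u_t\|^2-2h(l)\ge-\frac{16}n .
\end{equation}
Since $\rho^l+\rho^{n-l}\le\rho+\rho^{n-1}$, we also have
\begin{equation}\label{h2}
\begin{split}
\|\theta_t-\theta_{t+l}\|^2-\|q_t-q_{t+l}\|^2
&=\|u_t-u_{t+l}\|^2-2h(l)-2h(n-l)\\
&=5\cdot\frac{2-\rho^l-\rho^{n-l}}{1-\rho^n}-6\ \ge\ -5\rho^{n-1}.
\end{split}
\end{equation}
Now add to each of the $n$ points $\theta_t$ a vector of length $4/\sqrt n$ in a new coordinate of its own, and leave the $q_t$ unchanged. The left side of (\ref{h1}) grows by $16/n$, and that of (\ref{h2}) grows by $32/n$. For large $n$, the modified points satisfy (\ref{two}).

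We next check (\ref{cyc}). Before the modification,
\begin{equation*}
r_{t+1}=v_{t+1}-\tfrac12w_t,\qquad u_t=\tfrac45v_{t+1}-\tfrac85w_t .
\end{equation*}
As $n\to\infty$, we have $\|w_t\|\to1$, $\|v_{t+1}\|\to1$, and $\ip{v_{t+1}}{w_t}\to0$, uniformly in $t$. The modification vanishes in the limit. Hence
\begin{equation*}
2b\ip{r_{t+1}}{u_t}-\|r_{t+1}\|^2\ \longrightarrow\ \frac{16}5b-\frac54,
\end{equation*}
and this limit is positive for $b>\frac{25}{64}$.

Fix an $n$ for which both (\ref{two}) and (\ref{cyc}) hold. The finitely many strict inequalities (\ref{cyc}) survive an isometry and small changes of the $q_t$. By Lemma \ref{l-real}, $(J\theta_t)$ is therefore an attack cycle of one convex $\frac12$-smooth function for all $K\ge K_0$. For each such $K$, add $\frac{\lambda_F}2\|\theta\|^2$ with $\lambda_F\in(0,\frac12]$ small. Since $Q$ depends continuously on $\lambda_F$, the cycle persists.

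\textbf{Part (ii).}
For the loss $\frac14\|\theta\|^2$ on $\R^3$, the orbit of $e_3$ is $2^{-k}e_3$. Let $A$ and $B$ be noncommuting symmetric matrices with $Ae_3=Be_3=0$. Take two smooth functions that equal
\begin{equation*}
-\tfrac14\ip{\theta-e_3}{A(\theta-e_3)}\qquad\text{and}\qquad-\tfrac14\ip{\theta-\tfrac12e_3}{B(\theta-\tfrac12e_3)}
\end{equation*}
near $e_3$ and $\frac12e_3$ respectively, and that are supported within distance $\frac18$ of these points. Add $\delta$ times their sum to the loss. For small $\delta>0$, the result is $1$-smooth and strongly convex, and the orbit of $e_3$ is unchanged.

The map $U(\theta)=\theta-Q(\theta)$ has $U(e_3)=(1-2^{-K})e_3$. Its Jacobian at $e_3$ is
\begin{equation*}
D=I-2^{-K}(I+\delta B)(I+\delta A),
\end{equation*}
so $D_{12}\ne D_{21}$. Let $y(\xi)=(\cos\xi,\pm\sin\xi,0)$. The mean of $\ip{\dot y}{Dy}$ over a period is $\pm\frac12(D_{21}-D_{12})$. Choose the sign so that this mean is a negative number $-\nu$. Then there is a smooth periodic function $h$ with
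$(1-2^{-K})\dot h+\ip{\dot y}{Dy}=-\nu$.

For small $a>0$, the closed curve $\theta(\xi)=e_3+ay(\xi)+a^2h(\xi)e_3$ satisfies
\begin{equation*}
\ip{\dot\theta}{U(\theta)}=-\nu a^2+O(a^3)<0
\end{equation*}
uniformly in $\xi$. The vertices $\theta_t$ of a sufficiently fine inscribed polygon therefore satisfy
\begin{equation*}
\|\theta_{t+1}-\theta_t\|^2+\ip{\theta_{t+1}-\theta_t}{u_t}<0 .
\end{equation*}
Since $r_{t+1}=\theta_{t+1}-\theta_t+u_t$, this is (\ref{cyc}) with $b=\frac12$. These finitely many strict inequalities also hold for some $b<\frac12$.

\end{document}
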